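\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large Asymptotic Optimality of Myopic Ranking and Selection:\\[3pt]
A Counterexample, a Repair and a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ranking and selection (R\&S) asks how to divide a sampling budget among finitely many designs in order to find the one with the largest mean. A myopic procedure gives each sample to the design that most improves an approximate measure of selection quality. The main theorem of Li, Gao and Shi (arXiv:2211.14723) states that three such procedures converge to the optimal sample allocation. We show that this theorem cannot be proved at full strength, because it is false. It holds for two designs, but with three or more designs it fails with probability one for almost every choice of means and variances. We then give a one-line repair: multiply the estimated differences of means by $m^{-1/3}$, where $m$ is the smallest current sample size. For the repaired procedures the full conclusion holds, for any number of designs and with unknown variances. The proof consists of one estimate and one telescoping sum, and covers the three procedures at once.
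\end{abstract}

\section{Introduction}

Competing designs of a complex stochastic system are often compared by simulation, and each replication can be expensive. Ranking and selection (R\&S) studies how to spend a limited number of replications so that the design with the largest mean is identified. The usual measures of quality are the probability of correct selection (PCS) and the expected opportunity cost (EOC).

Two families of methods are relevant here. The first starts from equations that describe the asymptotically best static allocation. They go back to the optimal computing budget allocation of Chen et al.\ \cite{chen2000} and the large-deviations analysis of Glynn and Juneja \cite{gj}. The second consists of the myopic allocation procedures (MAPs), which greedily improve a computable approximation of PCS or EOC \cite{he,chick}. Its standard members use the Bonferroni approximations of PCS and EOC (APCS-B and AEOC-B) or the Slepian approximation of PCS (APCS-S). Li, Gao and Shi \cite{lgs} linked the two families. Their Theorem 3.1 states that these three MAPs are consistent. Their main result, Theorem 3.2, states that the sample allocations almost surely satisfy the Glynn--Juneja conditions in the limit. We refer throughout to the arXiv text of November 2022.

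The aim of this paper is a simple proof of that main result. For the statement as it stands the aim cannot be met, since the statement is false. We prove the following instead.
\begin{itemize}
\item The three MAPs are consistent, and they converge to the optimal allocation when there are two designs.
\item With three or more designs, for almost every instance, they converge to the optimal allocation with probability zero. Replacing their Student $t$ distributions by normal ones does not restore the theorem.
\item If the estimated differences of means are damped by a slowly vanishing factor, all three converge to the optimal allocation on every instance.
\end{itemize}
The last result has the full conclusion claimed in \cite{lgs}, but for modified procedures. The argument in \cite{lgs} passes through nested subsequences, a five-stage analysis of an auxiliary procedure and a comparison with a hybrid procedure, separately for each criterion. Ours shows that a single potential function grows at the optimal speed.

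Three streams of literature are close to this work. The first concerns unknown variances. Ryzhov \cite{ryzhov} found that they change the limiting allocation of expected improvement, and Du, Ryzhov and Gao \cite{drg} showed that they change the posterior error exponent and its optimizer. Our main counterexample is an instance of the same phenomenon. The second stream designs sequential rules that target the Glynn--Juneja allocation. Chen and Ryzhov \cite{cr19,cr23} use one of the optimality conditions as an explicit test for sampling the estimated best design. Avci, Nelson and W\"achter \cite{anw} and Yang, Gao and Ho \cite{ygh} propose greedy rules for known variances, which we do not analyze. The third stream solves max-min problems by greedy steps on an exponential potential \cite{young,ahk}. We borrow that technique. Our contribution on the positive side is to show that a damped MAP carries it out implicitly.

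Section 2 sets up the problem and Section 3 states the results. Section 4 works out a counterexample, and Section 5 concludes. Complete proofs are in the appendix, and they use no result of \cite{lgs}.

\section{Preliminaries}

\subsection{Optimality Conditions}

There are $M\ge2$ designs. Samples of design $k$ are $\mathcal N(\mu_k,\sigma_k^2)$ with $\sigma_k>0$, and all samples are independent. The best design $b$ is unique, so $\delta_i=\mu_b-\mu_i>0$ for $i\ne b$. After $n$ samples in total, $N=N^{(n)}$ is the vector of sample sizes and $\alpha^{(n)}=N/n$ is the sample allocation. We write $e_k$ for the $k$th unit vector and $\partial_k$ for $\partial/\partial x_k$. For $x\in(0,\infty)^M$ put
\[
G_i(x)=\frac{\delta_i^2}{2(\sigma_i^2/x_i+\sigma_b^2/x_b)},\qquad G(x)=\min_{i\ne b}G_i(x).
\]
These functions are homogeneous of degree one. They extend continuously to the boundary, with $G_i=0$ when $x_ix_b=0$. The nonzero partial derivatives of $G_i$ are bounded:
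\begin{equation}\label{grad}
\partial_kG_i(x)=\frac{\delta_i^2\,\sigma_k^2/x_k^2}{2(\sigma_i^2/x_i+\sigma_b^2/x_b)^2}\le\frac{\delta_i^2}{2\sigma_k^2},\qquad k\in\{i,b\}.
\end{equation}
The optimality conditions of \cite{gj} for an allocation $\alpha$ in the probability simplex are
\begin{equation}\label{opt}
\frac{\alpha_b^2}{\sigma_b^2}-\sum_{i\ne b}\frac{\alpha_i^2}{\sigma_i^2}=0,\qquad G_i(\alpha)-G_j(\alpha)=0\quad(i,j\ne b).
\end{equation}
The next lemma is standard. A proof is included in Appendix \ref{a:opt}.

\begin{lemma}\label{l:opt}
The conditions \eqref{opt} have a unique solution $\alpha^*$ in the simplex. It is positive, and it is the unique maximizer of $G$ on the simplex. Moreover,
\begin{equation}\label{tangent}
y\cdot\nabla G_i(x)\ge G_i(y)\qquad\text{for all }x,y\in(0,\infty)^M.
\end{equation}
\end{lemma}

Let $G^*=G(\alpha^*)$. Theorem 3.2 of \cite{lgs} asserts that the left-hand sides of \eqref{opt}, evaluated at $\alpha^{(n)}$, tend to zero almost surely. By compactness and Lemma \ref{l:opt}, this is equivalent to $\alpha^{(n)}\to\alpha^*$ almost surely.

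\subsection{Algorithm Description}

Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the current sample means and unbiased sample variances, and let $\hat b=\arg\max_k\hat\mu_k$. Fix $\gamma\ge0$ and define the damping factor
\[
\lambda=m^{-\gamma},\qquad m=\min_kN_k.
\]
For each pair $\{i,\hat b\}$ with $i\ne\hat b$, and for real sample sizes $x\in[2,\infty)^M$, set
\[
s_i=\sum_{k\in\{i,\hat b\}}\frac{\hat\sigma_k^2}{x_k},\qquad
q_i=\sum_{k\in\{i,\hat b\}}\frac{\hat\sigma_k^4}{x_k^2(x_k-1)},\qquad
\nu_i=\frac{s_i^2}{q_i},\qquad
d_i=\frac{\lambda(\hat\mu_{\hat b}-\hat\mu_i)}{\sqrt{s_i}}.
\]
Here $\nu_i$ is Welch's number of degrees of freedom, and $\nu_i>\min(x_i,x_{\hat b})-1\ge1$. Let $\phi_\nu$ and $\Phi_\nu$ be the Student $t$ density and distribution function, and let
\begin{equation}\label{psi}
\Psi_\nu(d)=\int_d^\infty\Phi_\nu(-v)\,\mathrm dv=\frac{\nu+d^2}{\nu-1}\phi_\nu(d)-d\,\Phi_\nu(-d).
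\end{equation}
The loss of a pair is $\ell_i=\ell(s_i,\nu_i)$, as given in the table below. There $d=\Delta/\sqrt s$, and $\Delta=\lambda(\hat\mu_{\hat b}-\hat\mu_i)$ is held fixed. The index $p$ lets us treat the three criteria together.
\begin{equation}\label{table}
\begin{array}{lccc}
\toprule
 & \text{APCS-B} & \text{AEOC-B} & \text{APCS-S}\\
\midrule
\ell(s,\nu) & \Phi_\nu(-d) & \sqrt s\,\Psi_\nu(d) & -\log\Phi_\nu(d)\\[4pt]
s\,\partial_s\ell & \dfrac{d\,\phi_\nu(d)}2 & \dfrac{\sqrt s\,(\nu+d^2)\,\phi_\nu(d)}{2(\nu-1)} & \dfrac{d\,\phi_\nu(d)}{2\Phi_\nu(d)}\\[8pt]
p & 0 & 1 & 0\\
\bottomrule
\end{array}
\end{equation}
Let $L(x)=\sum_{i\ne\hat b}\ell_i$. The \emph{gain} of design $k$ is
\[
g_k=L(N)-L(N+e_k),
\]
where the estimates and $\lambda$ stay at their current values.

\begin{framed}
\noindent\textbf{Myopic allocation procedure with damping exponent $\gamma$}
\begin{itemize}
\item[1:] Take $N_0\ge2$ samples of each design.
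\item[2:] Update the estimates, $\hat b$ and $\lambda$.
\item[3:] Take one sample of a design $I\in\arg\max_kg_k$, breaking ties by any rule based on the past.
\item[4:] If budget remains, go to line 2. Otherwise select $\hat b$.
\end{itemize}
\end{framed}

\begin{remark}
For $\gamma=0$ these are exactly the APCS-B, AEOC-B and APCS-S Procedures of \cite{lgs}, whose objective measures are $1-L$, $L$ and $e^{-L}$ respectively. For $\gamma>0$ the only change is the factor $\lambda$ in $d_i$. The rule stays purely greedy and makes no reference to \eqref{opt}. \hfill$\square$
\end{remark}

\section{Analysis of the Myopic Allocation Procedures}

Every statement in this section applies to all three criteria. We drop the index of a pair when it is clear, and a tilde marks a value after one sample size has been raised by one. For a member $k$ of a pair, differentiation gives
\begin{equation}\label{welch}
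\partial_ks=-u_k,\qquad \partial_k\log\nu=u_k\Big(\frac{\rho_ku_k}{q}-\frac2s\Big),\qquad
u_k=\frac{\hat\sigma_k^2}{x_k^2},\quad \rho_k=\frac{x_k(3x_k-2)}{(x_k-1)^2},
\end{equation}
and $\rho_k\to3$ as $x_k\to\infty$. An extra sample therefore always lowers $s$, but it can move $\nu$ in either direction. The following lemma, proved in Appendix \ref{a:pair}, controls the effect of $\nu$.

\begin{lemma}\label{l:pair}
(i) The loss $\ell(s,\nu)$ is strictly increasing in $s$ and nonincreasing in $\nu$. For $\nu>3$,
\[
\nu\,|\partial_\nu\ell|\le\frac{d^2+3}{\nu-3}\;s\,\partial_s\ell .
\]
(ii) Let $r_k=\hat\sigma_k^2/(N_k(N_k-1))$. If a pair $\{k,j\}$ has $r_k\ge r_j$, then raising $N_k$ by one lowers its loss by at least $\ell(s,\nu)-\ell(\tilde s,\nu)$.
\end{lemma}

We begin with consistency. The case $\gamma=0$ is Theorem 3.1 of \cite{lgs}.

\begin{theorem}\label{t:cons}
For every $\gamma\ge0$, almost surely $N_k^{(n)}\to\infty$ for all $k$, and hence $\hat b=b$ for all large $n$.
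\end{theorem}

The proof, in Appendix \ref{a:cons}, follows the idea used in \cite{lgs}: some neglected design would keep a gain bounded away from zero, while a design sampled infinitely often would not.

Next we turn to the sample allocations of the undamped procedures. For $i\ne b$ let
\[
\nu_i^*=\frac{(\sigma_i^2/\alpha_i^*+\sigma_b^2/\alpha_b^*)^2}{\sigma_i^4/(\alpha_i^*)^3+\sigma_b^4/(\alpha_b^*)^3},\qquad
E_i=\frac{\nu_i^*}2\log\Big(1+\frac{2G^*}{\nu_i^*}\Big).
\]

\begin{theorem}\label{t:undamped}
Let $\gamma=0$.
\begin{itemize}
\item[(i)] If $M=2$, then $\alpha^{(n)}\to\alpha^*$ almost surely.
\item[(ii)] If $M\ge3$ and the numbers $\nu_i^*$, $i\ne b$, are not all equal, then $\mathbb P(\alpha^{(n)}\to\alpha^*)=0$.
\item[(iii)] For $M\ge3$, the hypothesis of (ii) holds whenever all variances are equal and two non-best means differ. It also holds for Lebesgue-almost every $(\mu,\sigma)$.
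\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:undamped}. The reason for (ii) is that convergence to $\alpha^*$ would force $g_i=e^{-nE_i+o(n)}$ for $i\ne b$. The exponents $E_i$ differ, so some design would never be sampled again.

\begin{remark}
Stage 2(ii) of the proof of Theorem 3.2 in \cite{lgs} replaces $\phi_\nu(d)$ by the normal density $\phi(d)$ on the ground that $\nu\to\infty$. This is valid for fixed $d$. In the procedures, however, $d^2$ and $\nu$ are both of order $n$, and the two densities differ by an exponential factor that depends on the pair. \hfill$\square$
\end{remark}

One might hope that the theorem becomes true if the procedures use the normal distribution from the start. Appendix \ref{a:normal} shows that it does not.

\begin{proposition}\label{p:normal}
Let $\gamma=0$ and $M=3$. Replace $\Phi_\nu$ by the normal distribution function $\Phi$, and $\Psi_\nu(d)$ by $\int_d^\infty\Phi(-v)\,\mathrm dv$. For every $\delta>0$, we have $\mathbb P(\alpha^{(n)}\to\alpha^*)=0$ for all instances in a neighborhood of $\mu=(0,0,\delta)$, $\sigma=(1,1,1)$.
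\end{proposition}

The obstruction here is that a single sample changes a loss by a factor that does not tend to one, so gains are not approximated by derivatives. Damping removes both obstructions.

\begin{theorem}\label{t:main}
Let $1/4<\gamma<1/2$, for example $\gamma=1/3$. For every $M\ge2$, every $N_0\ge2$ and every instance, $\alpha^{(n)}\to\alpha^*$ almost surely. Equivalently, both optimality conditions \eqref{opt} hold in the limit almost surely.
\end{theorem}

The proof is in Appendix \ref{a:main}. It uses the soft minimum
\begin{equation}\label{soft}
S_\beta(x)=-\frac1\beta\log\sum_{i\ne b}c_ie^{-\beta G_i(x)},\qquad
c_i=\frac{\delta_i^p}{\sum_{j\ne b}\delta_j^p},\qquad\beta=\lambda^2 .
\end{equation}
Up to a common positive factor, the gains equal $\partial_kS_\beta(N)+o(1)$. By \eqref{tangent}, the average of these derivatives with weights $\alpha_k^*$ is at least $G^*$, and so is the largest of them. Each sample therefore raises $S_\beta$ by at least $G^*-o(1)$. Summing gives $G(\alpha^{(n)})\to G^*$, which forces $\alpha^{(n)}\to\alpha^*$.

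\section{Numerical Example}

The following counterexample can be checked by hand. Take
\[
M=3,\qquad\mu=(-\sqrt{32},\,-\sqrt{27},\,0),\qquad\sigma=(1,1,1).
\]
Then $\alpha^*=(3,4,5)/12$, because $3^2+4^2=5^2$ and $G_1(\alpha^*)=G_2(\alpha^*)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$i$ & $1/\alpha_i^*+1/\alpha_3^*$ & $G_i(\alpha^*)$ & $\nu_i^*$ & $E_i$\\
\midrule
1 & $32/5$ & $5/2$ & $10/19$ & $\frac5{19}\log\frac{21}2\approx0.619$\\[3pt]
2 & $27/5$ & $5/2$ & $5/7$ & $\frac5{14}\log8\approx0.743$\\
\bottomrule
\end{tabular}
\end{center}
If an undamped procedure converged to $\alpha^*$, we would have $g_1/g_2>e^{0.12n}$ for all large $n$. Design 2 would receive finitely many samples, although $\alpha_2^*=1/3$.

The Rosenbrock and Goldstein--Price test problems of \cite{lgs} each have a common variance and unequal non-best means. By Theorem \ref{t:undamped}(iii), they are counterexamples too.

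\section{Conclusions and Discussion}

The APCS-B, AEOC-B and APCS-S Procedures are consistent, but with more than two designs they generally do not converge to the optimal allocation. After damping they do, because they become greedy ascent on a soft minimum of the rate functions.

We have not determined whether the undamped allocations converge to some other limit when $M\ge3$. We also make no claim that damping helps at finite budgets. Finally, Theorem \ref{t:main}, like the statement it replaces, concerns sample allocations. Convergence of the allocations does not imply that the frequentist error probability decays at the optimal static rate; see Li and Wan \cite{lw}.

\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{l:opt}}\label{a:opt}

By \eqref{grad}, inequality \eqref{tangent} is the Cauchy--Schwarz inequality
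\[
\Big(\sum_k\frac{\sigma_k^2}{x_k}\Big)^2\le\Big(\sum_k\frac{\sigma_k^2}{y_k}\Big)\Big(\sum_k\frac{y_k\sigma_k^2}{x_k^2}\Big),
\]
with sums over $k\in\{i,b\}$. Equality holds exactly when $y_i/y_b=x_i/x_b$.

A solution of \eqref{opt} in the simplex has $\alpha_b>0$ and $\alpha_i>0$ for some $i\ne b$, by the first condition. The second condition then makes all coordinates positive. Rescale it to a vector $x$ with $x_b=1$, and let $\tau$ be the common value of $2G_i(x)$. Then $0<\tau<\min_i\delta_i^2/\sigma_b^2$ and $x_i=\sigma_i^2/(\delta_i^2/\tau-\sigma_b^2)$, and the first condition reads
\begin{equation}\label{tau}
\sum_{i\ne b}\frac{\sigma_i^2}{(\delta_i^2/\tau-\sigma_b^2)^2}=\frac1{\sigma_b^2}.
\end{equation}
On this interval the left-hand side has positive derivative and runs from $0$ to $\infty$. So $\alpha^*$ exists and is unique.

Put $\theta_i=1/\partial_iG_i(\alpha^*)$. The first condition and \eqref{grad} give $\sum_i\theta_i\nabla G_i(\alpha^*)=(1,\dots,1)$. For positive $y$ in the simplex, \eqref{tangent} now yields
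$G(y)\sum_i\theta_i\le\sum_i\theta_iG_i(y)\le1$,
with equality throughout exactly when $y=\alpha^*$. On the boundary of the simplex, $G=0$. \hfill$\square$

\section{Proof of Lemma \ref{l:pair}}\label{a:pair}

(i) Monotonicity in $s$ is read from \eqref{table}. The partial derivatives for APCS-S are those for APCS-B divided by $\Phi_\nu(d)$, so it suffices to treat APCS-B and AEOC-B.

Craig's formula \cite{craig} states that $\Phi(-v)=\frac1\pi\int_0^{\pi/2}\exp(-v^2/(2\sin^2\theta))\,\mathrm d\theta$ for $v\ge0$. Take $v=d\sqrt{V/\nu}$ with $V\sim\chi^2_\nu$, average over $V$, and substitute $t=1/\sin^2\theta$. This gives the case $p=0$ of
\begin{equation}\label{mix}
\ell(s,\nu)=\frac{\Delta^p}{2\pi}\int_1^\infty(1+y)^{-\nu/2}\,(t-1)^{p-1/2}\,\frac{\mathrm dt}t,\qquad y=\frac{t\,d^2}\nu .
\end{equation}
For $p=1$, write $\ell=\Delta\int_1^\infty\Phi_\nu(-vd)\,\mathrm dv$, insert the case $p=0$, and rename $tv^2$ as $t$. Then use $\int_1^{\sqrt t}v(t-v^2)^{-1/2}\,\mathrm dv=\sqrt{t-1}$.

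The kernel $K=(1+y)^{-\nu/2}$ satisfies
\[
s\,\partial_sK=\frac{\nu K}2\,\frac y{1+y},\qquad
-\nu\,\partial_\nu K=\frac{\nu K}2\Big(\log(1+y)-\frac y{1+y}\Big).
\]
Since $y/(1+y)\le\log(1+y)\le y$, we get $0\le-\nu\,\partial_\nu K\le y\,s\,\partial_sK$. Differentiating under the integral in \eqref{mix} gives
\[
0\le-\nu\,\partial_\nu\ell\le\bar y\;s\,\partial_s\ell,
\]
where $\bar y$ is the mean of $y$ under the density proportional to $(1+y)^{-\nu/2-1}(t-1)^{p-1/2}$ on $t>1$. Let $y_0=d^2/\nu$. The variable $w=(y-y_0)/(1+y_0)$ has density proportional to $w^{p-1/2}(1+w)^{-\nu/2-1}$ on $w>0$. For $\nu>3$, the beta integral shows that its mean is $(2p+1)/(\nu-2p-1)\le3/(\nu-3)$. Hence
\[
\bar y\le y_0+\frac{3(1+y_0)}{\nu-3}=\frac{d^2+3}{\nu-3}.
\]

(ii) Let $w=\hat\sigma_k^2/(N_ks)$. Then $q=s(wr_k+(1-w)r_j)\le sr_k$, and
\[
q-\tilde q=swr_k\,\frac{3N_k+1}{(N_k+1)^2}\ge\frac{2wq}{N_k+1}.
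\]
Thus $\tilde q/q\le1-2w/(N_k+1)\le(1-w/(N_k+1))^2=(\tilde s/s)^2$. This says $\tilde\nu\ge\nu$, and (i) gives the claim. \hfill$\square$

\section{Proof of Theorem \ref{t:cons}}\label{a:cons}

Here and below we work on the probability-one event on which the infinite sample sequences of the designs have the following properties. All sample variances are positive. No sample mean of one design equals a sample mean or the true mean of another. The sample mean and variance of the first $t$ samples of a design have errors $O(\sqrt{\log t/t})$, as follows from the law of the iterated logarithm. Constants may depend on the sample path.

Suppose that the set $B$ of finitely sampled designs is not empty. Then $\lambda$ is eventually constant. For a pair with a member in $B$, the quantities $s,q,d$ and their tilde versions have positive finite limits, so $\nu$ is bounded. By \eqref{table} there are $c,C>0$ such that, for such pairs and large $n$,
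\begin{equation}\label{twosided}
c\,(s-\tilde s)\le\ell(s,\nu)-\ell(\tilde s,\nu)\le\frac{C\,(s-\tilde s)}{\nu-1}.
\end{equation}

Choose $k\in B$ with the largest final value of $r_k$. Since $r_j\to0$ for $j\notin B$, eventually $r_k\ge r_j$ for all $j$. At least one pair in $L$ contains $k$, so Lemma \ref{l:pair}(ii) and \eqref{twosided} give $\liminf g_k>0$.

Now let $j\notin B$, and consider the contribution of a pair $\{j,h\}$ to $g_j$.
\begin{itemize}
\item Let $h\in B$. Since $u_j\to0$, \eqref{welch} gives $\tilde\nu\le\nu$ for large $n$. So the contribution is at most the right-hand side of \eqref{twosided}. That bound is $O(1/N_j)$, because $s-\tilde s=O(N_j^{-2})$ and $\nu-1=(s^2-q)/q\ge2\hat\sigma_j^2\hat\sigma_h^2/(N_jN_hq)$.
\item Let $h\notin B$. Then $s\to0$, $\tilde d/d\to1$ and $\nu,\tilde\nu\to\infty$. For AEOC-B the contribution is at most $\sqrt s\,\Psi_\nu(0)\to0$. For the other criteria it tends to zero because $\Phi_\nu\to\Phi$ uniformly, $\Phi(\tilde d)-\Phi(d)\to0$, and $\log$ is Lipschitz on $[1/2,1]$.
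\end{itemize}
Hence $\limsup g_j\le0$ for all $j\notin B$. From some time on only designs in $B$ are sampled, which is impossible. \hfill$\square$

\section{Proof of Theorem \ref{t:undamped}}\label{a:undamped}

(i) By Theorem \ref{t:cons}, $N_1,N_2\to\infty$. Fix $\epsilon>0$, and suppose that $n$ is large and $u_1\ge(1+\epsilon)u_2$ at $N$. Move along the segment from $N+e_2$ to $N+e_1$. On it we have $u_1\ge(1+\epsilon/2)u_2$ and $q\le(1+o(1))su_1$. By \eqref{welch}, $s$ decreases, and $\log\nu$ has derivative
\[
\frac{(3+o(1))(u_1^2-u_2^2)}q-\frac{2(u_1-u_2)}s\ge(1+o(1))\,\frac{u_1-u_2}s>0.
\]
Lemma \ref{l:pair}(i) gives $g_1>g_2$. So, for large $n$, design 2 is sampled only when $N_2/\sigma_2\le(1+\epsilon)N_1/\sigma_1$. Between samples of design 2 the ratio $N_2/N_1$ decreases. Therefore $\limsup N_2/N_1\le(1+\epsilon)\sigma_2/\sigma_1$. By symmetry $N_2/N_1\to\sigma_2/\sigma_1$, which is \eqref{opt}.

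(ii) Suppose that $\alpha^{(n)}\to\alpha^*$ on some path. Then $\hat b=b$ eventually, and for each $i\ne b$,
\[
s_i\asymp1/n,\qquad s_i-\tilde s_i\asymp1/n^2,\qquad d_i^2/n\to2G^*,\qquad\nu_i/n\to\nu_i^*.
\]
As $\nu\to\infty$, uniformly in $d$,
\begin{equation}\label{density}
\phi_\nu(d)=\frac{1+o(1)}{\sqrt{2\pi}}\Big(1+\frac{d^2}\nu\Big)^{-(\nu+1)/2}.
\end{equation}
Hence $\phi_{\nu_i}(d)=e^{-nE_i+o(n)}$, uniformly for $d\in[d_i,\tilde d_i]$.

By \eqref{psi}, both $\Psi_\nu(d)$ and $d\,\Phi_\nu(-d)$ are at most $(\nu+d^2)\phi_\nu(d)/(\nu-1)$. Also $-\log\Phi_\nu(d)\le2\Phi_\nu(-d)$. So $g_i\le\ell_i\le e^{-nE_i+o(n)}$.

Since $M\ge3$, the first condition in \eqref{opt} gives $\alpha_i^*/\sigma_i<\alpha_b^*/\sigma_b$. Thus $r_i>r_b$ eventually. Lemma \ref{l:pair}(ii) and \eqref{table} then give
\[
g_i\ge\int_{\tilde s_i}^{s_i}\partial_s\ell(s,\nu_i)\,\mathrm ds=e^{-nE_i+o(n)}.
\]
Consequently $g_i=e^{-nE_i+o(n)}$. The function $v\mapsto v\log(1+2G^*/v)$ is strictly increasing, so $E_i<E_j$ for some $i,j\ne b$. Then $g_i>g_j$ for all large $n$, and design $j$ is sampled finitely often. This contradicts $\alpha_j^*>0$.

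(iii) With equal variances, $t_i=\alpha_i^*/\alpha_b^*$ lies in $(0,1)$, and
\[
\nu_i^*=\alpha_b^*\,\frac{t_i(1+t_i)}{1-t_i+t_i^2}.
\]
The fraction has derivative $(1+2t-2t^2)/(1-t+t^2)^2>0$ on $(0,1)$. If $\delta_i\ne\delta_j$, then \eqref{opt} forces $t_i\ne t_j$, and so $\nu_i^*\ne\nu_j^*$.

For general variances, fix $b$ and two other designs $i,j$. The implicit function theorem applied to \eqref{tau} shows that $\nu_i^*-\nu_j^*$ is a real-analytic function of $(\delta,\sigma)\in(0,\infty)^{2M-1}$. We have just seen that it is not identically zero, so its zero set is Lebesgue-null. \hfill$\square$

\section{Proof of Proposition \ref{p:normal}}\label{a:normal}

First take $\mu=(0,0,\delta)$ and $\sigma=(1,1,1)$. Then $\alpha^*$ is proportional to $(1,1,\sqrt2)$. For $i=1,2$ we have $\partial_iG_i(\alpha^*)=a$ and $\partial_3G_i(\alpha^*)=a/2$, for some $a>0$. Put
\[
z_i=\frac{(\hat\mu_3-\hat\mu_i)^2}{2(\hat\sigma_i^2/N_i+\hat\sigma_3^2/N_3)},\qquad X_n=z_2-z_1 .
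\]
Let $Z_n$ be the standardized value of the sample taken at time $n$. It is standard normal and independent of the past, which includes the choice of design. Let $\xi_n=1,-1,0$ when design $1,2,3$ is chosen, respectively. The asymptotic statements below are made on the event $\alpha^{(n)}\to\alpha^*$.

\textbf{Stage 1: A non-best design is sampled only when $X_n$ is away from zero.}
As $d\to\infty$, $\Phi(-d)\sim\phi(d)/d$ and $\int_d^\infty\Phi(-v)\,\mathrm dv\sim\phi(d)/d^2$. Hence $\ell_i\sim C_ne^{-z_i}$ at $N$ and at each $N+e_k$, with a common factor $C_n>0$. Raising $N_i$ by one adds $a+o(1)$ to $z_i$, and raising $N_3$ by one adds $a/2+o(1)$. So
\[
g_1\sim C_ne^{-z_1}(1-e^{-a}),\qquad g_3\sim C_n(e^{-z_1}+e^{-z_2})(1-e^{-a/2}).
\]
Thus $g_1\ge g_3$ implies $e^{-X_n}\le e^{-a/2}+o(1)$. By symmetry, for large $n$,
\begin{equation}\label{window}
\xi_n\ne0\quad\Longrightarrow\quad\xi_nX_n\ge a/4 .
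\end{equation}

\textbf{Stage 2: The increments of $X_n$.}
A sample $W$ of design $k$ changes $\hat\mu_k$ by $(W-\hat\mu_k)/(N_k+1)$. It changes $\hat\sigma_k^2/N_k$ by
\[
\frac{(W-\hat\mu_k)^2}{(N_k+1)^2}-\frac{2\hat\sigma_k^2}{N_k(N_k+1)}.
\]
Here $W-\hat\mu_k=Z_n+o(1)$. Write $A=\partial_kG_i(\alpha^*)$. By the mean value theorem, $z_i$ changes by
$\mp\sqrt{2A}\,Z_n-A(Z_n^2-2)+o(1)(1+Z_n^2)$,
with the minus sign for $k=i$ and the plus sign for $k=3$. For $k=3$ the main terms cancel in $z_2-z_1$. Therefore
\begin{equation}\label{incr}
X_{n+1}-X_n=\xi_nY_n+o(1)(1+Z_n^2),\qquad Y_n=\sqrt{2a}\,Z_n+a(Z_n^2-2).
\end{equation}

\textbf{Stage 3: A drift argument.}
Let $Y$ have the law of $Y_n$. Its mean is $-a$, and its support is an interval unbounded above. Let $h(x)=(a/4-|x|)^+$ and $f(x)=|x|-\kappa h(x)$. For $x\ge a/4$,
\[
\mathbb Ef(x+Y)-f(x)=-a+2\,\mathbb E(x+Y)^--\kappa\,\mathbb Eh(x+Y).
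\]
The set of $x\ge a/4$ with $2\,\mathbb E(x+Y)^-\ge a/2$ is compact. On it the support of $x+Y$ contains $0$, so the continuous function $\mathbb Eh(x+Y)$ is positive there. We can therefore fix $\kappa>0$ so that the display is at most $-a/2$ for all $x\ge a/4$.

The function $f$ is even, Lipschitz and bounded below. The variables $f(X_n+\xi_nY_n)-f(X_n)$ have uniformly bounded second moments. By the martingale strong law, their partial sums differ almost surely by $o(n)$ from the sums of their conditional means. Also $\sum_{t\le n}(1+Z_t^2)\sim2n$ almost surely. So \eqref{window} and \eqref{incr} give
\begin{equation}\label{drift}
f(X_n)\le-\frac a2(\alpha_1^*+\alpha_2^*)\,n+o(n)
\end{equation}
almost surely on the event $\alpha^{(n)}\to\alpha^*$. Since $f$ is bounded below, that event has probability zero.

For a nearby instance keep the same $a$, $Y_n$ and $f$. The limiting coefficients in Stages 1 and 2 are continuous in $(\mu,\sigma)$. Each $o(1)$ there is thus replaced by a term eventually bounded by a constant $\eta$, which is as small as we wish if the neighborhood is small. For small $\eta$, \eqref{window} still holds. The right-hand side of \eqref{drift} increases by at most $2(1+\kappa)\eta n$ and still tends to $-\infty$. \hfill$\square$

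\section{Proof of Theorem \ref{t:main}}\label{a:main}

By Theorem \ref{t:cons}, $m\to\infty$, and we may assume $\hat b=b$. Put $\beta=m^{-2\gamma}$, $\varepsilon=\sqrt{\log m/m}$ and $H=G(N)\asymp m$. The assumption $1/4<\gamma<1/2$ gives
\begin{equation}\label{scales}
\beta=O(\varepsilon),\qquad\beta H\to\infty,\qquad\varepsilon\beta H\to0 .
\end{equation}
Let $y_i=\beta(G_i(N)-H)\ge0$. Differentiating \eqref{soft} gives
\[
D_k:=\partial_kS_\beta(N)=\sum_{i\ne b}\pi_i\,\partial_kG_i(N),\qquad\pi_i=\frac{c_ie^{-y_i}}{\sum_{j\ne b}c_je^{-y_j}}.
\]
Some $y_j$ is zero, so the denominator lies in $[\min_jc_j,1]$. All estimates below are uniform over $x$ in the cube $N+[0,1]^M$.

\textbf{Stage 1: There is $C_n>0$ such that $g_k=C_n(D_k+o(1))$ for all $k$.}
With $m_i=\min(N_i,N_b)\ge m$, the definitions give
\[
s_i\asymp m_i^{-1},\qquad q_i\asymp m_i^{-3},\qquad\nu_i\asymp G_i(N)\asymp m_i,\qquad
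\frac{d_i^2}2=(\beta H+y_i)(1+O(\varepsilon)).
\]
In particular $d_i\to\infty$ and $d_i^2/\nu_i=O(\beta)$. For $k\in\{i,b\}$ we have $u_k=O(m_i^{-2})$, so \eqref{welch} gives $\partial_k\log\nu_i=O(u_k/s_i)$. By Lemma \ref{l:pair}(i), the dependence of $\ell_i$ on $\nu_i$ is then negligible:
\[
-\partial_k\ell_i\sim(s\,\partial_s\ell)(s_i,\nu_i)\,\frac{u_k}{s_i},\qquad\text{where}\quad
\frac{u_k}{s_i}\sim\frac{\partial_kG_i(N)}{G_i(N)}\sim\frac{2\beta}{d_i^2}\,\partial_kG_i(N).
\]
Inserting \eqref{table}, with $\sqrt{s_i}\sim\lambda\delta_i/d_i$, we obtain for all three criteria
\begin{equation}\label{deriv}
-\partial_k\ell_i=(1+o(1))\,\beta\,(\lambda\delta_i)^p\,d_i^{-1-2p}\,\phi_{\nu_i}(d_i)\,\partial_kG_i(N).
\end{equation}
For $k\notin\{i,b\}$ both sides vanish. Next, \eqref{density} and \eqref{scales} give
\begin{align*}
-\log\big(\sqrt{2\pi}\,\phi_{\nu_i}(d_i)\big)&=\frac{d_i^2}2(1+O(\varepsilon))+o(1)=\beta H+y_i+o(1+y_i),\\
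\log d_i^2&=\log(2\beta H)+o(1+y_i).
\end{align*}
So the right-hand side of \eqref{deriv} equals $c_ie^{-y_i+o(1+y_i)}\partial_kG_i(N)$ times a positive factor that does not depend on $i$, $k$ or $x$. Uniformly in $y\ge0$ we have $e^{-y+o(1+y)}=e^{-y}+o(1)$, and $\partial_kG_i$ is bounded by \eqref{grad}. Summing over $i$ gives $-\partial_kL(x)=C_n(D_k+o(1))$. Integrating from $N$ to $N+e_k$ completes the stage.

\textbf{Stage 2: The soft minimum grows at the optimal speed.}
The sampled design $I$ maximizes $g_k$. By Stage 1 and \eqref{tangent},
\[
D_I+o(1)\ge\max_kD_k\ge\sum_k\alpha_k^*D_k=\sum_{i\ne b}\pi_i\;\alpha^*\cdot\nabla G_i(N)\ge\sum_{i\ne b}\pi_iG_i(\alpha^*)=G^*.
\]
On the cube, $\beta G_i(x)=\beta G_i(N)+O(\beta)$ and $\partial_kG_i(x)=\partial_kG_i(N)+o(1)$, by \eqref{grad}. Hence $\partial_IS_\beta(x)=D_I+o(1)$, and
\[
S_\beta(N+e_I)-S_\beta(N)\ge G^*-o(1).
\]
From one iteration to the next, $\beta$ can only decrease. By Jensen's inequality, decreasing $\beta$ cannot decrease $S_\beta$. Summing over the iterations therefore gives $S_\beta(N^{(n)})\ge nG^*-o(n)$.

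On the other hand, keep in \eqref{soft} only a term with the smallest $G_i$. Since $1/\beta\le n^{2\gamma}=o(n)$,
\[
S_\beta(N^{(n)})\le G(N^{(n)})+\frac1\beta\log\frac1{\min_ic_i}=nG(\alpha^{(n)})+o(n).
\]
Thus $\liminf G(\alpha^{(n)})\ge G^*$. The function $G$ is continuous on the compact simplex, and $\alpha^*$ is its only maximizer. Hence $\alpha^{(n)}\to\alpha^*$. \hfill$\square$

\end{document}
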